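# EMPIRICAL KNOT SELECTION IN ADAPTIVE ESTIMATION STALLS AT INFLECTION POINTS

Claude

*Autonomous unpublished manuscript*

Jin (1992) chose the number of knots in a spline estimate of the score function by stopping at first local minima of empirical criteria. Under conditions on the successive biases, he placed this number between $n^\beta$, for some $\beta<1/32$, and $n^{1/7+\varepsilon}$, and he deduced that the one-step estimate is adaptive. We determine how far these conclusions extend in the symmetric location model with his optimal forward knots. If the density is positive, the score has four continuous derivatives and one endpoint constant is nonzero, the number of knots is $O_P(n^{1/18})$. For Student's $t_\nu$ errors, the exponent $1/18$ is exact for almost every $\nu$. Nevertheless, every $\beta\in[0,1/18]$ is the best lower exponent for some $\nu\in(0,2]$, and these $\nu$ form a set of Hausdorff dimension $4\beta/(1-14\beta)$. For a countable dense set of $\nu$ in this range, the number of knots stays bounded and the estimate is not adaptive. A training sample of size $n^a$, $0<a<1$, only rescales the exponents.

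*Key words and phrases.* Adaptation, B-splines, cross-validation, early stopping, Hausdorff dimension.

**1. Introduction.** Stone (1975) and Bickel (1982) showed that a center of symmetry can be estimated as well, asymptotically, when the error density is unknown as when it is known. Their estimates depend on deterministic smoothing parameters. This paper concerns what happens when the data choose the parameter, in the following model.

MODEL (Symmetric location).
$$Y_i=\theta+e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are iid with a density $f$ symmetric about zero and score $\phi=f'/f$.

Hsieh and Manski (1987) and Faraway (1992) searched a range of smoothing parameters fixed in advance. Jin (1992) dispensed with the range. He estimated $\phi$ by a linear spline, added knots one at a time and stopped when a hold-out criterion first increased. A *stationary correction* then gave the final number $\hat k_n$. His Theorem 2 states that
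$$P(c_ln^\beta\le\hat k_n\le c_rn^{1/7+\varepsilon})\to1\qquad\text{for some }0<\beta<1/32,$$
and his Theorem 1 that the resulting estimate is adaptive.

Three questions are left by these results. The first is the true order of $\hat k_n$. The second is whether his conditions (A-6) and (A-7), which require each knot to reduce the bias by a sufficient amount, can be omitted for familiar densities. The third, raised in Remark 3 of his Section 6, is the best rate for the size of the training sample.

We answer them for the optimal forward knots and training samples of size $m=n^{a+o(1)}$, $0<a<1$. For a smooth density with a nonzero endpoint constant, $\hat k_n=O_P(m^{1/9})$. Thus no such split reaches the order $n^{1/7}$ at which a squared bias $k^{-4}$ balances a variance $k^3/n$. The exponent is attained at almost every Student density. But in any interval of degrees of freedom within $(0,2]$, every smaller lower exponent also occurs, and there are densities at which adaptation fails altogether. We do not treat Jin's regression model or his quantile knots.

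The mechanism is simple. Among $k$ knots, a new interior knot at $t$ is tested with a signal-to-noise ratio of about $|\phi''(t)|(m/k^7)^{1/2}$. One failed test ends the search. Since $\phi$ is odd, $\phi''(0)=0$, and the knot nearest the origin fails when $k^9$ exceeds $m$. If $\phi$ has another inflection point, the outcome depends on how closely the dyadic knots approach it. This is a problem of Diophantine approximation.

Later work on smoothing in adaptive estimation includes the second-order theory of Mammen and Park (1997) and Linton and Xiao (2001), the log-concave estimates of Laha (2021) and the finite-sample bounds of Gupta, Lee and Price (2023). It concerns other procedures, and we know of no sharpening of Jin's bounds. The danger of stopping a stepwise search early is well known [Breiman, Friedman, Olshen and Stone (1984)]. Hall and Marron (1991) studied local minima of cross-validation for kernel density estimates. Blanchard, Hoffmann and Reiß (2018) gave lower bounds for sequential stopping by constructing unfavorable signals in a Gaussian sequence model. Our unfavorable cases lie in one classical analytic family. Diophantine approximation also governs rates in Johnstone and Raimondo (2004), where it enters through the model rather than the selection rule. Our dimension formula is of Jarník–Besicovitch type and uses the mass transference principle of Beresnevich and Velani (2006).

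Sections 2–4 describe the procedure and the assumptions. Section 5 states the theorems, and Sections 6–9 prove them.

**2. Basic setup.** Let $\bar\theta_n$ be an initial estimate rounded to the lattice $n^{-1/2}\mathbb Z$, with ties rounded up. Let $b$ be the 95th percentile of $f$. Let $\hat b$ be either $b$ itself or the empirical 90th percentile of the absolute residuals.

The splines in this model are odd, so all selection criteria depend only on the absolute residuals. A change of scale multiplies each criterion by a constant. We therefore work with
$$U_i=|Y_i-\bar\theta_n|/\hat b$$
and their empirical distribution $G_n$. Let $G$ be the law of $|e_1|/b$, with density $g$ and score $\psi(x)=g'(x)/g(x)=b\phi(bx)$. We write $Qv=\int v\,dQ$ and $\|v\|^2=Gv^2$.

Given knots in $(0,1]$ that include $1$, let $S$ be the space of continuous functions that vanish at $0$, are linear between knots and are constant on $[1,\infty)$. Derivatives are taken from the right. For a distribution $Q$, let $\psi_{S,Q}$ minimize the criterion $Q(v^2+2v')$ of Cox (1985) over $S$. Equivalently,
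$$Q(v\psi_{S,Q})=-Qv',\qquad v\in S.\tag{1}$$
Write $\psi_S=\psi_{S,G}$. Put $T=G(1,\infty)=1/10$ and define the *endpoint constant*
$$\Delta=-g(1)/T-\psi(1).$$
Partial integration shows that $\psi_S$ is the $L^2(G)$ projection on $S$ of
$$\tilde\psi=\psi\,1_{[0,1]}+(\psi(1)+\Delta)\,1_{(1,\infty)}.\tag{2}$$

REMARK. These are the basis and the moment matrices of Jin's Section 3. His display (6) restricts the integrals to the knot interval, but the partial integration there requires the whole line. We follow the definitions of his Section 3, and we use none of his lemmas.

**3. Knot placement and empirical selection of $k$.**

3.1. *Optimal forward method.* The spaces $S_1\subset S_2\subset\cdots$ have $\dim S_k=k$. If $K$ is a power of two, $S_K$ has knots $1/K,2/K,\dots,1$. *Round $K$* leads from $S_{K/2}$ to $S_K$. For each odd $j<K$, compute the increase in $G_n\psi_{S,G_n}^2$ obtained by adding the single knot $j/K$ to $S_{K/2}$. Then insert these knots in decreasing order of that increase, breaking ties by position.

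3.2. *Cross-validation and stationary correction.* Let $Q$ be the empirical distribution of $U_1,\dots,U_m$ and $Q'$ that of the remaining observations. Put
$$L(k)=Q'\big(\psi_{S_k,Q}^2+2\psi_{S_k,Q}'\big),$$
and find the first $k$ with $L(k+1)>L(k)$. Repeat with the last $m$ observations as the training sample. Call the smaller result $\hat k'_{\rm cv}$ and the larger $\hat k_{\rm cv}$.

With $\hat\psi_k=\psi_{S_k,G_n}$ and $\hat\psi_0=0$, put
$$ST(k)=\frac1k\sum_{i=0}^{k-1}\int_{[0,1)}(\hat\psi_i-\hat\psi_k)^2\,dG_n.$$
Then $\hat k_n$ is the first $k\ge\hat k'_{\rm cv}$ with $ST(k+1)>ST(k)$, or $\hat k_{\rm cv}^2$ if that is smaller. Jin finally retains whichever of $\hat k_n$ and $\hat k_n-1$ has the larger estimated information. For nested spaces this is $\hat k_n$. Any convention may be used for singular systems, which will occur with probability tending to zero.

3.3. *The estimate.* Multiply the knots of $S_{\hat k_n}$ by $\hat b$. Continue them, with spacing equal to their largest gap, until they first pass $\hat b+d_n$. Let $\hat\phi$ be the odd spline fitted with these knots to the residuals $\bar e_i=Y_i-\bar\theta_n$, as in (1). Set
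$$\hat\theta_n=\bar\theta_n-\frac{\sum_i\hat\phi(\bar e_i)}{n\hat I},\qquad \hat I=\frac1n\sum_i\hat\phi^2(\bar e_i).$$

**4. Assumptions.** The following are in force throughout.

(B-1) $f$ is symmetric and positive, and $\phi\in C^4(\mathbb R)$.

(B-2) Before rounding, the initial estimate is $\sqrt n$-consistent, translation equivariant and symmetric in the observations.

(B-3) $\log m/\log n\to a\in(0,1)$.

(B-4) $d_n\to\infty$ and $d_n=O(\log\log n)$.

REMARKS. (i) The sample median satisfies (B-2). Jin's choices satisfy (B-4), and (B-3) with $a=1/2$.

(ii) If $\phi$ is strictly monotone on $[b,\infty)$, then $\Delta=T^{-1}\int_1^\infty\{\psi-\psi(1)\}\,dG\ne0$. This covers the normal, logistic, Cauchy and $t_3$ densities.

**5. Main theorems.** The first theorem needs no condition on the biases.

THEOREM 1 (Upper bound). *Under* (B-1)–(B-3), $\hat k_{\rm cv}=O_P(m^{1/9})$, *and hence* $\hat k_n=O_P(m^{2/9})$. *If* $\Delta\ne0$, *then*
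$$\hat k_n=O_P(m^{1/9}).$$

Now let $f$ be Student's density with $\nu>0$ degrees of freedom, and let $b(\nu)$ be its 95th percentile. Put
$$\mathscr N=\{\nu:\sqrt{3\nu}<b(\nu)\}.$$
This open set contains $(0,2]$, since $b$ is decreasing and $b(2)^2=162/19>6$. Define the best lower exponent by
$$\beta(\nu)=\sup\{\beta\ge0:P(\hat k_n\ge n^\beta)\to1\}.$$

THEOREM 2 (The exponents). *Assume* $t_\nu$ *errors,* (B-2) *and* (B-3).

(i) *For almost every* $\nu>0$, $\log\hat k_n/\log n\to_P a/9$.

(ii) *For every nonempty open interval* $V\subset\mathscr N$ *and every* $\beta\in[0,a/9]$, *the set* $\{\nu\in V:\beta(\nu)=\beta\}$ *is nonempty and has Hausdorff dimension*
$$\frac{2\beta}{a-7\beta}.$$

(iii) $\beta(\nu)=0$ *on a residual subset of* $\mathscr N$.

THEOREM 3 (Failure of adaptation). *Assume* $t_\nu$ *errors and* (B-2)–(B-4), *and let* $I=\int\phi^2f$. *The convergence*
$$\sqrt n(\hat\theta_n-\theta)\to_L N(0,I^{-1})\tag{3}$$
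*holds for all but countably many* $\nu>0$. *For a dense set of* $\nu\in\mathscr N$, *it fails at every* $\theta$, *and* $P(\hat k_n\le C_\nu)\to1$ *for a constant* $C_\nu$.

REMARK 1. If $\phi$ is not linear on $(0,b)$, a spline with $k$ pieces there has squared error at least $ck^{-4}$. When $\Delta\ne0$, Theorem 1 therefore makes $\int(\hat\phi-\phi)^2f$ at least of order $m^{-4/9}$ in probability. For Jin's split this is $n^{-2/9}$.

REMARK 2. The densities in Theorem 3 satisfy all of Jin's smoothness and tail conditions. What fails is the strict decrease of the bias used in the proof of his Theorem 3. Nested knots and a score that is not piecewise linear, the sufficient condition offered in his Section 7, do not guarantee it.

**6. The effect of one knot.** Constants $c,C>0$ may depend on $f$ but not on $n$ or the knots. For Student densities they are uniform on compact sets of $\nu$.

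Fix a round $K$ and put $h=1/K$. Let $O_K$ be the set of odd integers in $(0,K)$. For $A\subset O_K$, let $S(A)$ have knots $sh$, where $0<s\le K$ and $s$ is even or belongs to $A$. Call these $s$ *nodes*. Write $v_s=v(sh)$, and let $B_s$ be the B-spline basis. Then
$$\|v\|^2\asymp h\sum_{s<K}v_s^2+v_K^2.\tag{4}$$

A *step* is a pair $(A,j)$ with $j\in A$. It leads from $S^-=S(A\setminus\{j\})$ to $S=S(A)$. Put $\delta^2v=v_{j-1}-2v_j+v_{j+1}$, so that $S^-$ is the kernel of $\delta^2$.

Let $w_Q\in S$ be the unit vector of $L^2(Q)$ that is orthogonal to $S^-$ and has $\delta^2w_Q>0$. By (1),
$$\psi_{S,Q}-\psi_{S^-,Q}=\gamma(Q)w_Q$$
for a number $\gamma(Q)$. The ranking in Section 3.1 is by $\gamma(G_n)^2$ for the steps $(\{j\},j)$.

Write $w=w_G$ and $\gamma=\gamma(G)$. We have $G(wv)=\delta^2v/\delta^2w$ for $v\in S$, and $\delta^2w\asymp h^{-1/2}$ by (4). Hence
$$|\gamma|\asymp h^{5/2}|\kappa|,\qquad\text{where }\kappa=\kappa(A,j)=h^{-2}\delta^2\psi_S.\tag{5}$$

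Let $\psi^*\in S$ interpolate $\psi$ at the knots. By (2),
$$\psi_S=\psi^*-h^2\alpha+\Delta u,\tag{6}$$
where $h^2\alpha$ and $u$ are the projections of $(\psi^*-\psi)1_{[0,1]}$ and $1_{(1,\infty)}$. Put $\omega=\delta^2u$.

Divide row $s<K$ of the Gram matrix by $hg(sh)/6$, and row $K$ by $T$. The result is a tridiagonal matrix $M=M_0+O(h)$. If the cells adjoining $s$ have lengths $l_-h$ and $l_+h$, with $l_\pm\in\{1,2\}$, row $s$ of $M_0$ is
$$\big(l_-,\;2(l_-+l_+),\;l_+\big).$$
Its last row is that of the identity.

For large $K$, the off-diagonal entries in each row of $M$ or $M_0$ sum to at most $0.6$ times the diagonal entry. A Neumann series gives the familiar exponential decay [cf. Demko (1977)]:
$$|(M^{-1})_{rs}|+|(M_0^{-1})_{rs}|\le Ce^{-c|r-s|}.\tag{7}$$
Since $G(wB_s)$ is $O(h^{1/2})$ and vanishes for $|s-j|>1$, (6) and (7) give
$$\sum_s|w_s|\le CK^{1/2},\qquad\sup|\psi_S|\le C.\tag{8}$$
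Enlarging $C$ makes (8) valid for every $K$.

For an affine function $\chi$, let $\alpha^\chi$ solve $M_0\alpha^\chi=y^\chi$, with $\alpha_0^\chi=0$, where $y_K^\chi=0$ and
$$y_s^\chi=\tfrac14\big\{l_-^3\chi(s-7l_-/15)+l_+^3\chi(s+7l_+/15)\big\},\qquad s<K.$$
Direct integration shows that $y_s^\chi$ is the right side of the equation for $\alpha$ when the weight is constant and $\psi''(xh)=\chi(x)$. Let $p$ and $q$ be the values of $\chi(j)-\delta^2\alpha^\chi$ for $\chi=1$ and $\chi(x)=x-j$. They depend only on $(K,A,j)$, and they are bounded by (7).

LEMMA 1. *Let* $t=jh$. *For large* $K$,
$$\kappa=p\psi''(t)+hq\psi'''(t)+\Delta K^2\omega+O\big(h|\psi''(t)|+h^2\big).\tag{9}$$
*If* $t$ *stays in a compact subinterval of* $(0,1)$, *the following also hold.*

(i) *For fixed* $\delta>0$, *altering* $A$ *at distance more than* $\delta K$ *from* $j$ *changes* $\kappa$ *by* $O(e^{-cK})$.

(ii) $q=O(e^{-cK})$ *when* $A=\{j\}$ *or* $A=O_K$.

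(iii) *In the Student family,* $\partial_\nu\kappa=p\,\partial_\nu\psi''(t)+O(h)$.

PROOF. Take $\chi(x)=\psi''(t)+h\psi'''(t)(x-j)$ and $E=h|\psi''(t)|+h^2$. On the cells adjoining $s$, $g/g(sh)=1+O(h)$. Taylor's formula therefore gives
$$(M\alpha)_s-y_s^\chi=O\big(E(1+|s-j|)^2\big),$$
and this holds also for $s=K$. By (7), $(M-M_0)\alpha^\chi$ obeys the same bound. Applying (7) again, we get $\alpha_s-\alpha_s^\chi=O(E)$ for $|s-j|\le1$. Since $h^{-2}\delta^2\psi^*=\psi''(t)+O(h^2)$, (6) yields (9).

Suppose two vectors with entries $O(K)$ satisfy the same equations at all nodes within distance $cK$ of $j$. At each such node, their difference is at most $0.6$ times its larger absolute value at the neighbors. It is thus exponentially small near $j$. Applied to the two projections $\psi_S$, this proves (i). Applied to $\alpha_s^\chi$ and $-\alpha_{2j-s}^\chi$ with $\chi(x)=x-j$, it proves (ii).

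For (iii), differentiate the equations for $\alpha$ and $u$. We have $\partial_\nu M=O(h)$. Hence $\partial_\nu\alpha$ satisfies, up to $O(h)$, the equations for $\alpha$ with $\partial_\nu\psi$ in place of $\psi$, and the first paragraph applies. Both $u$ and $\partial_\nu u=-M^{-1}(\partial_\nu M)u$ are exponentially small near $j$, by (7). □

The order of insertion is random, so we need the leading coefficients to be positive for every $A$.

LEMMA 2. *For* $K\ge8$ *and every step,* $p\ge1/20$ *and* $jp+q\ge j/20$.

PROOF. Drop the superscript $\chi$. At an odd node $i$, the equation is $\alpha_{i-1}+4\alpha_i+\alpha_{i+1}=\chi(i)/2$. Hence
$$\chi(j)-\delta^2\alpha=\tfrac54\chi(j)-\tfrac32(\alpha_{j-1}+\alpha_{j+1}).$$
It suffices to prove $\alpha_{j-1}+\alpha_{j+1}\le\frac45\chi(j)$ for $\chi=1$ and $\chi(x)=x$.

Eliminate the odd nodes. At an even node $0<s<K$, we obtain
$$\begin{aligned}
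4\alpha_s&=2\chi(s)-\alpha_{s-2}-\alpha_{s+2},&&\text{if }s-1,\ s+1\notin A,\\
14\alpha_s&=\chi(s)+\alpha_{s-2}+\alpha_{s+2},&&\text{if }s-1,\ s+1\in A,\\
46\alpha_s&=17\chi(s)\pm15\chi'-16\alpha_{s\pm2}+2\alpha_{s\mp2},&&\text{if }s\pm1\notin A,\ s\mp1\in A,
\end{aligned}$$
with $\alpha_0=\alpha_K=0$. These equations define a contraction in the maximum norm. Its fixed point lies in every nonempty closed invariant set.

For $\chi=1$, the box $0\le\alpha_s\le1/2$ is invariant: the three right sides give values in $[1/4,1/2]$, $[1/14,1/7]$ and $[9/46,9/23]$. The first case does not occur at $j\pm1$. Thus $\alpha_{j-1}+\alpha_{j+1}\le18/23<4/5$.

For $\chi(x)=x$, consider the box $0\le\alpha_s\le s/2$, $\alpha_4\ge2/7$. The three ranges are
$$\Big[\frac s4,\frac s2\Big],\qquad\Big[\frac s{14},\frac s7\Big],\qquad\Big[\frac{9s\mp1}{46},\frac{18s\pm13}{46}\Big].$$
They lie in $[s/14,s/2]$, except for the last upper limit when $s=2$ with the upper sign. There the new value is $(49-16\alpha_4)/46<1$. So the box is invariant. For $j\ge3$,
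$$\alpha_{j-1}+\alpha_{j+1}\le\frac{18(j-1)-13}{46}+\frac{18(j+1)+13}{46}=\frac{18j}{23}.$$
For $j=1$ and $3\in A$, we have $\alpha_2\le2/7$. For $j=1$ and $3\notin A$, we have $\alpha_4\ge37/46$, and so $\alpha_2=(49-16\alpha_4)/46<4/5$. □

It remains to describe the endpoint term. Let $N(s)$ be the number of cells between nodes $s$ and $K$, and put $\rho=2-\sqrt3$.

LEMMA 3. *For every step,* $\omega\ne0$. *For large* $K$, *the following hold.*

(i) $u_K=1+O(h)$, $|u_s|$ *increases with* $s$, *and* $|\omega|\asymp|u_j|\le C(2/5)^{N(j)}$.

(ii) *If* $K-j=O(\log K)$, *then* $\omega=\omega_0\{1+O(h\log K)\}$, *where* $\omega_0$ *depends only on* $(K,A,j)$.

(iii) *If* $A$ *has one element and* $K-s=O(\log K)$, *then* $|u_s|\asymp\rho^{N(s)}$.

PROOF. The vector $u$ is $T$ times the last column of the inverse Gram matrix. That Gram matrix is positive definite and tridiagonal, with positive entries next to the diagonal. By the cofactor formula, the entries of $u$ are nonzero and alternate in sign. Hence $|\omega|=|u_{j-1}|+2|u_j|+|u_{j+1}|>0$.

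Let $r$ be the absolute ratio of the value of $u$ at one node to its value at the next. Starting from $r=0$ at the origin, the homogeneous equations update it by
$$r\longmapsto\frac{l_+}{2(l_-+l_+)-l_-r}+O(h).$$
Without the last term, this maps $[0,1/2]$ into $[1/6,4/11]$ with Lipschitz constant below $1/12$. The subsequent ratios therefore lie in $[1/7,2/5]$, and they differ by $O(h)$ from those for $M_0$. The last equation gives $u_K=1+O(h)$. Multiplying the ratios proves (i) and (ii).

When $l_-=l_+$, the unperturbed map has fixed point $\rho$. In (iii) the cell length changes at most twice. The deviations of the $N(s)$ ratios from $\rho$ thus have a bounded sum. □

**7. Asymptotics of $\hat k_{\rm cv}$ and $\hat k_n$.** Put $K_n=m^{1/9}\log n$ and $\epsilon_N=N^{-1/2}\log n$.

LEMMA 4. *There is a sequence* $\eta_n\to0$ *such that, with probability tending to one, the following hold for all steps in all rounds* $K\le K_n$.

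(i) $|\gamma(G_n)-\gamma|\le\eta_nh^{7/2}$ *and* $\|\psi_{S,G_n}-\psi_S\|\le h$.

(ii) *If* $|\kappa|(m/K^7)^{1/2}\ge\log^2n$, *the step decreases both cross-validation criteria.*

PROOF. Let $Q$ be $G_n$ or one of the training or validation distributions, based on $N$ observations. With probability tending to one,
$$|(Q-G)H|\le\epsilon_Nh^{1/2}$$
for all $K\le K_n$ and all intervals $H\subset[0,1]$ of length at most $2h$, and $|(Q-G)[1,\infty)|\le\epsilon_N$. Indeed, $U_i\in H$ means $e_i\in\bar\theta_n-\theta\pm\hat bH$. Bernstein's inequality on a grid of mesh $1/n$ bounds the empirical deviation of the errors on all such intervals by $O_P((h\log n/N)^{1/2})$, uniformly. Their probability differs from $G(H)$ by $O_P(hn^{-1/2})$, since $f$ is locally Lipschitz. The half-line is covered by the Kolmogorov bound.

Work on this event. Integration by parts within each cell, together with (4), gives
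$$|(Q-G)(v\tilde v)|\le C\epsilon_NK^{1/2}\|v\|\|\tilde v\|,\qquad v,\tilde v\in S.\tag{10}$$
Put $\zeta_Q(v)=-Q(v'+v\psi_S)$, and note that $\zeta_G=0$. The same argument and (8) give $|\zeta_Q(v)|\le C\epsilon_NK^{1/2}\sum|v_s|$. Thus
$$|\zeta_Q(v)|\le C\epsilon_NK^{3/2}\|v\|,\qquad|\zeta_Q(w)|\le C\epsilon_NK.\tag{11}$$

Now $Q\{(\psi_{S,Q}-\psi_S)v\}=\zeta_Q(v)$, and $w_Q$ is the normalized representer of $\delta^2$ in $L^2(Q)$. Since $\epsilon_NK\to0$, (10) and (11) imply
$$\|\psi_{S,Q}-\psi_S\|\le C\epsilon_NK^{3/2},\qquad\|w_Q-w\|\le C\epsilon_NK^{1/2}.\tag{12}$$
The first bound holds also for $S^-$. Using $\psi_S=\psi_{S^-}+\gamma w$, we find
$$\begin{aligned}\gamma(Q)&=\gamma Q(ww_Q)+\zeta_Q(w_Q)\\&=\gamma\{1+O(\epsilon_NK^{1/2})\}+\zeta_Q(w)+O(\epsilon_N^2K^2).\end{aligned}\tag{13}$$
As $\gamma$ is bounded and $\epsilon_nK_n^{9/2}\to0$, (11)–(13) prove (i).

Next let $Q$ and $Q'$ be a training and validation pair, and write $\hat\gamma=\gamma(Q)$ and $\hat w=w_Q$. The step changes $L$ by
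$$\hat\gamma^2Q'\hat w^2+2\hat\gamma\,Q'(\hat w'+\hat w\psi_{S^-,Q}).$$
Put $v=\psi_{S^-,Q}-\psi_{S^-}$. Since $Q(\hat wv)=0$,
$$Q'(\hat w'+\hat w\psi_{S^-,Q})=-\zeta_{Q'}(\hat w)+(Q'-Q)(\hat wv)-\gamma Q'(\hat ww).$$
By (10)–(12), the first two terms on the right are $O(\epsilon_nK+\epsilon_m^2K^2)=o(Km^{-1/2})$. Uniformly over the steps, the change in $L$ is therefore
$$\hat\gamma\big\{(1+o(1))\hat\gamma-(2+o(1))\gamma+o(Km^{-1/2})\big\},\tag{14}$$
where
$$\hat\gamma=(1+o(1))\gamma+\zeta_Q(w)+o(Km^{-1/2}).\tag{15}$$
Under the hypothesis of (ii), (5) and (11) give $\hat\gamma\sim\gamma$. Then (14) is $-(1+o(1))\gamma^2$. □

LEMMA 5. *Let* $K\le K_n$ *and* $j\in O_K$ *be deterministic, possibly depending on* $n$. *Suppose the step that actually inserts* $j$ *in round* $K$ *has* $|\kappa|(m/K^7)^{1/2}\to_P0$. *Then* $P(\hat k_{\rm cv}<K)\to1$. *The same holds along subsequences.*

PROOF. The step is determined by $G_n$. The $U_i$ are exchangeable by (B-2). Given $G_n$, the training sample is thus a simple random sample.

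Put $\ell=w'+w\psi_S$, so that $\zeta_Q(w)=-Q\ell$. By (8) and (11), $\sup|\ell|\le CK^{3/2}$ and $G_n\ell=o_P(Km^{-1/2})$.

Moreover, $|\ell|\ge cK^{3/2}$ on a subinterval of $[0,1]$ of length $ch$. For large $K$, this follows from $\delta^2w\asymp K^{1/2}$ and (8). For each of the finitely many other steps, use the left end of the first cell on which $w$ is not identically zero. There $w=0$ and $w'\ne0$. Hence the variance $\sigma_n^2$ of $\ell$ under $G_n$ is at least $cK^2$, with probability tending to one.

The standardized mean of a simple random sample is asymptotically normal if $m/n\to0$ and $\sup|\ell|/(\sigma_n\sqrt m)\to0$ [Hájek (1960)]. Here the last ratio is $O((K/m)^{1/2})$. Thus $\sqrt m\,\zeta_Q(w)/\sigma_n\to_LN(0,1)$.

By (5), $\gamma=o_P(Km^{-1/2})$. So (14) and (15) show that the change in $L$ is $(1+o_P(1))\zeta_Q^2(w)$, which is positive with probability tending to one. This applies to both splits. □

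LEMMA 6. *If* $\Delta\ne0$, *there is a power of two* $k_0$ *such that, with probability tending to one,* $ST(k+1)>ST(k)$ *for every power of two* $k\in[k_0,K_n/2]$.

PROOF. Put $D=G_n(\hat\psi_{k+1}-\hat\psi_k)^2$. This is the largest increase from a single knot in round $K=2k$. For $j=K-1$, (9) and Lemma 3 give $|\kappa(\{j\},j)|\ge cK^2$. By (5) and Lemma 4, $D\ge c/k$.

In any round, comparison with $\psi^*+\Delta B_K$ gives $\|\psi_S-\tilde\psi\|^2\le Ch$. Also $\psi_S(1)=\psi(1)+\Delta+O(h)$ by (6). Using (4), (10) and (12), we get, for $0\le i\le k+1$,
$$G_n(\hat\psi_i-\hat\psi_k)^2\le\frac C{i+1},\qquad|\hat\psi_i(1)-\psi(1)-\Delta|\le\frac C{i+1}.$$
In particular, $ST(k)=O(k^{-1}\log k)$.

The increments of $\hat\psi_i$ are orthogonal in $L^2(G_n)$. Subtracting the contribution of $[1,\infty)$, we obtain, for $i\le k$,
$$\int_{[0,1)}\big\{(\hat\psi_i-\hat\psi_{k+1})^2-(\hat\psi_i-\hat\psi_k)^2\big\}\,dG_n=D+O\Big(\frac1{(i+1)k}\Big).$$
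Summation over $i$ gives
$$(k+1)\{ST(k+1)-ST(k)\}=(k+1)D+O(k^{-1}\log k),$$
which is positive for large $k$. □

PROOF OF THEOREM 1. Let $\lambda_n\to\infty$ with $\lambda_n\le\log n$. Let $K$ be the largest power of two not exceeding $\lambda_nm^{1/9}$. Since $\psi''(0)=0$, (9) and Lemma 3 give $|\kappa(A,1)|\le Ch$ for every $A$. Thus
$$|\kappa(A,1)|(m/K^7)^{1/2}\le C\lambda_n^{-9/2}\to0.$$
Lemma 5 gives $P(\hat k_{\rm cv}\le\lambda_nm^{1/9})\to1$. Since $\lambda_n$ may grow arbitrarily slowly, the first assertion follows. If $\Delta\ne0$, Lemma 6 now gives
$$P\big(\hat k'_{\rm cv}\le\hat k_n\le\max(k_0,2\hat k'_{\rm cv})\big)\to1,\tag{16}$$
which proves the second. □

**8. The Student family.** For $t_\nu$ errors,
$$\phi(y)=-\frac{(\nu+1)y}{\nu+y^2},\qquad\phi''(y)=\frac{2(\nu+1)y(3\nu-y^2)}{(\nu+y^2)^3}.$$
Thus $\psi''(x)$ is $x(z-x)$ times a smooth positive function on $[0,1]$, where $z=z(\nu)=\sqrt{3\nu}/b(\nu)$. Note that $\mathscr N=\{z<1\}$. Put $R=\psi''(1)/\Delta$.

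The functions $b$, $z$, $\Delta$, $\psi''(1)$ and each $\kappa(A,j)$ are real analytic in $\nu\in(0,\infty)$. As $\nu\to\infty$, the density tends to the normal density, for which $\psi$ is linear and $\Delta\ne0$. In that limit, (6) and Lemma 3 give $\kappa=\Delta K^2\omega\ne0$. Hence the set
$$\mathscr C=\{\nu:\kappa(A,j)=0\text{ for some step of some round}\}$$
is countable.

Also $z\to\infty$ and $R\to0$, while $R$ is not identically zero. So, outside a discrete set of $\nu$, none of $\Delta$, $z-1$, $z'$ and $R'$ vanishes. Call a nondegenerate compact interval *regular* if it avoids this discrete set.

Write $\Gamma_j=|\kappa(\{j\},j)|$. By (5) and Lemma 4, there is a constant $\Lambda$ such that, with probability tending to one, in all rounds $K\le K_n$,
$$\Gamma_j\le\Lambda(\Gamma_i+\eta_nh)\qquad\text{whenever $i$ is inserted before $j$.}\tag{17}$$
Call $(A,j)$ *admissible* if $\Gamma_j\le\Lambda(\Gamma_i+h)$ for all $i\in A$, and $\Gamma_i\le\Lambda(\Gamma_j+h)$ for all $i\in O_K\setminus A$. Under (17), all steps taken are admissible once $\eta_n\le1$.

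Call $(K-j+1)/2$ the *depth* of $j$. The *endpoint zone* consists of the $j$ of depth at most $3\log K$.

LEMMA 7. *Let* $V$ *be regular. For large* $K$ *there are a set* $X_K\subset V$ *of at most* $CK$ *points and a union* $E_K$ *of at most* $C\log K$ *intervals of length at most* $Ch^{1/2}$ *with the following property. If* $\nu\in V\setminus E_K$, *every admissible step satisfies*
$$|\kappa|\ge c\min\{h,\operatorname{dist}(\nu,X_K)\}-Ce^{-cK},\tag{18}$$
*and* $\Gamma_j\ge ch^{1/2}$ *throughout the endpoint zone.*

PROOF. We divide the knots into three groups.

*Ordinary knots.* Outside the endpoint zone, Lemma 3 gives $K^2\omega=o(1)$, because $3\log(5/2)>2$. This term is exponentially small when $t$ is bounded away from $1$. For small $t$, (9) reads
$$\kappa=h(jp+q)\psi'''(0)+O(t^2).$$
For other $t$, it reads $\kappa=p\psi''(t)+O(h)+\Delta K^2\omega$. Since $\psi'''(0)\ne0$ and $z\ne1$, Lemma 2 provides a constant $C_1\ge1$ such that, for every $A$,
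$$|\kappa(A,j)|\ge ct|t-z|\ge c'h\tag{19}$$
whenever $j$ is outside the endpoint zone and $|t-z|>C_1h$.

*Knots near the inflection point.* Suppose $\nu$ belongs to the interval
$$V_j=\{\nu\in V:|jh-z(\nu)|\le C_1h\}.$$
Then $\Gamma_j\le Ch$. By (19), there are constants $C_2$ and $\delta$ such that an admissible $A$ contains every odd $i$ with $C_2\le|i-j|\le\delta K$. Adjoin all odd $i$ with $|i-j|\ge C_2$ to obtain $A'$. By Lemma 1(i), $\kappa(A,j)=\kappa(A',j)+O(e^{-cK})$.

There are only $O(K)$ possible pairs $(A',j)$. At $x=z$ we have $\partial_\nu\psi''(x)=-z'\psi'''(z)\ne0$. Lemmas 1(iii) and 2 therefore give
$$|\partial_\nu\kappa(A',j)|\asymp1\qquad\text{on }V_j.\tag{20}$$
For each pair, put into $X_K$ the point of $V_j$ at which $|\kappa(A',j)|$ is least. Then (18) follows from (20).

*The endpoint zone.* Put $d^*=\lfloor1.4\log K\rfloor$. This choice gives
$$K^2\rho^{d^*}\to\infty,\qquad K^2(2/5)^{2d^*}\to0.$$
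By (9) and Lemma 3, a knot of depth $d\le d^*$ has $\Gamma_j\asymp K^2\rho^d$, and every deeper knot has $\Gamma_j\le CK^2\rho^{d^*}$. Hence there is a constant $D$ such that, in an admissible step of depth $d$, the set $A$ contains all knots of depth at most $\min(d,d^*)-D$. If also $d\le d^*-D$, it contains none of depth $d+D$ or more.

If $d>d^*-D$, it follows that $N(j)\ge2(d^*-2D)$. Then $K^2\omega=o(1)$, and $|\kappa|\ge c$ because $\psi''(1)\ne0$.

The steps with $d\le d^*-D$ belong to a list of $O(\log K)$ pairs that does not depend on $\nu$. Add to this list all pairs $(\{j\},j)$ in the endpoint zone. For each pair on the list, (9) and Lemma 3(ii) give
$$\kappa/\Delta=pR(\nu)+K^2\omega_0\{1+O(h\log K)\}+O(h\log K).$$
Let $E_K$ be the set of $\nu\in V$ at which $|pR(\nu)+K^2\omega_0|\le h^{1/2}$ for some listed pair. It has the stated form, since $p\ge1/20$ and $R'\ne0$. Outside $E_K$ we have $|\kappa|\ge ch^{1/2}$. Indeed, if $K^2|\omega_0|$ exceeds a large constant, it dominates; otherwise the total error is $O(h\log K)$. □

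The next lemma locates parameters at which the search is trapped.

LEMMA 8. *Let* $V\subset\mathscr N$ *be regular. For large* $K$ *there are points* $\nu_{K,j}\in V$, *at least* $ch$ *apart and within* $Ch$ *of every point of* $V$, *with the following property. If* $r=|\nu-\nu_{K,j}|\le ch$, *then*
$$|\kappa(O_K,j)|\le Cr,\qquad\Gamma_j\le C(r+h^2),\qquad\Gamma_i\ge c'h$$
*for all* $i\ne j$ *outside the endpoint zone.*

PROOF. Use the odd $j$ for which $[jh-C_1h,jh+C_1h]\subset z(V)$. On $V_j$, Lemma 1 gives
$$\kappa(A,j)=p\psi''(jh)+O(h^2)\qquad\text{for }A=\{j\}\text{ and }A=O_K.\tag{21}$$
Thus $\kappa(O_K,j)$ has a zero $\nu_{K,j}$, and $z(\nu_{K,j})=jh+O(h^2)$. This gives the spacing. The first two bounds follow from (20) and (21).

For $i\ne j$ and a small enough $c$, we have $|ih-z(\nu)|\ge h$. The last bound follows from (19) if $|ih-z|>C_1h$, and otherwise from (21) with $i$ in place of $j$. □

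We shall use the following case of the mass transference principle [Beresnevich and Velani (2006)]. Suppose intervals with centers $x_i$ in a compact interval $V$ and radii $r_i\to0$ cover almost every point of $V$ infinitely often. Then, for $\tau>1$, the points covered infinitely often by the intervals with the same centers and radii $r_i^\tau$ have infinite Hausdorff measure in dimension $1/\tau$.

PROOF OF THEOREM 2. It suffices to work in a regular interval $V$. Put $\beta_\tau=a/(7+2\tau)$ for $\tau\ge1$. By Theorem 1, $\beta(\nu)\le\beta_1=a/9$ on $V$.

*Lower bounds for $\hat k_n$.* Suppose that $\nu\notin\mathscr C$ and that, for all large $K$, we have $\nu\notin E_K$ and $\operatorname{dist}(\nu,X_K)\ge K^{-\tau}$. By Lemma 7, every admissible step of every round has $|\kappa|\ge c_\nu K^{-\tau}$. The finitely many early rounds are covered because $\nu\notin\mathscr C$.

Let $\beta<\beta_\tau$. By (17) and Lemma 4(ii), with probability tending to one neither criterion increases in any round $K\le2n^\beta$. Since $\hat k_n\ge\hat k'_{\rm cv}$, we obtain $\beta(\nu)\ge\beta_\tau$.

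Recall that $K$ runs through powers of two. The points lying in infinitely many $E_K$ have dimension zero, since $\sum_KK^{-s/2}\log K<\infty$ for all $s>0$. The points within $K^{-\tau}$ of $X_K$ for infinitely many $K$ have dimension at most $1/\tau$, since $\sum_KK^{1-\tau s}<\infty$ for $s>1/\tau$. Therefore
$$\dim\{\nu\in V:\beta(\nu)<\beta_\tau\}\le1/\tau.\tag{22}$$
Let $\tau$ decrease to $1$ along a sequence. Then $\beta(\nu)=a/9$ almost everywhere. With Theorem 1, this proves (i) and the case $\beta=a/9$ of (ii).

*Early stopping.* Now let $V\subset\mathscr N$ and $\tau>1$. Let $W_\tau$ be the set of $\nu\in V$ such that
$$|\nu-\nu_{K,j}|<(C/K)^\tau$$
for infinitely many pairs $(K,j)$. Here $C$ is large enough that the open intervals of radius $C/K$ cover $V$ in each large round. By mass transference, $W_\tau$ has infinite measure in dimension $1/\tau$.

Fix $\nu\in W_\tau$ and $\sigma\in(9,7+2\tau)$. Along the corresponding pairs, take $n=\lceil K^{\sigma/a}\rceil$. Then $m=K^{\sigma+o(1)}$ and $K\le K_n$.

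By Lemma 8, $\Gamma_j=o(h)$. So (17) shows that, with probability tending to one, $j$ is inserted after all other knots outside the endpoint zone. By Lemmas 1(i) and 8, the step that inserts it has $|\kappa|\le C'K^{-\tau}$. Consequently $|\kappa|(m/K^7)^{1/2}\to_P0$. Lemma 5 and (16) give $P(\hat k_n\le2K)\to1$ along this subsequence. Hence $\beta(\nu)\le a/\sigma$, and letting $\sigma$ increase gives
$$\beta(\nu)\le\beta_\tau\qquad\text{on }W_\tau.\tag{23}$$

*The dimension.* By (22) with larger values of $\tau$, the set $\{\beta(\nu)<\beta_\tau\}$ is a countable union of sets of dimension less than $1/\tau$. It is thus null in dimension $1/\tau$. By (23), the set $\{\beta(\nu)=\beta_\tau\}$ has infinite measure in that dimension. By (22) with smaller values of $\tau$, its dimension is at most $1/\tau$. Since $1/\tau=2\beta_\tau/(a-7\beta_\tau)$, this proves (ii) for $0<\beta<a/9$.

Finally, each $W_\tau$ is a dense $G_\delta$ subset of $V$, and $\beta(\nu)=0$ on $W_2\cap W_3\cap\cdots$. By (22), the set $\{\beta(\nu)=0\}$ has dimension zero. This proves (iii) and the remaining case of (ii). □

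**9. Adaptiveness of the estimate.** We first identify parameters at which $\hat k_n$ diverges and parameters at which it stays bounded.

LEMMA 9. *If* $\nu\notin\mathscr C$, *then* $\hat k_n\to_P\infty$. *Every regular* $V\subset\mathscr N$ *contains a* $\nu$ *for which* $P(\hat k_n\le C_\nu)\to1$.

PROOF. The first assertion follows from Lemma 4(ii), applied to any fixed number of rounds.

For the second, fix a large $K$. There are at least $cK$ points $\nu_{K,j}$, and only $O(K^{1/2}\log K)$ of them lie in $E_K$. Let $\nu$ be one of the others. By Lemmas 7 and 8, $\Gamma_j\le Ch^2$, while $\Gamma_i\ge ch$ for every $i\ne j$.

By (17), $j$ is inserted last with probability tending to one as $n\to\infty$. The step is then $(O_K,j)$, and $\kappa(O_K,j)=0$. Lemma 5 gives $P(\hat k_n\le K^2)\to1$. □

PROOF OF THEOREM 3. Put
$$T_n=\sqrt n(\hat\theta_n-\theta),\qquad Z_n=-I^{-1}n^{-1/2}\sum_i\phi(Y_i-\theta).$$
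We use discretization and contiguity as in Bickel (1982). Fix a lattice sequence $\theta_n=\theta+O(n^{-1/2})$, and run the procedure with $\theta_n$ in place of $\bar\theta_n$. For that procedure, let
$$D_n=n^{-1/2}\sum_i\big(\hat\phi/\hat I-\phi/I\big)(Y_i-\theta_n).$$
Under $P_\theta$, on the event $\bar\theta_n=\theta_n$, Taylor's formula gives
$$T_n-Z_n=-D_n+o_P(1).\tag{24}$$
Under $P_{\theta_n}$, the function $\hat\phi$ is determined by the absolute errors. Given these, $D_n$ is a linear combination of independent symmetric signs.

Events whose $P_{\theta_n}$-probability tends to zero have the same property under $P_\theta$. A bounded number of lattice sequences captures $\bar\theta_n$ with probability arbitrarily close to one. It therefore suffices to bound probabilities for $D_n$ under $P_{\theta_n}$.

*The case $\nu\notin\mathscr C$.* By Lemma 9 and Theorem 1, we may restrict attention to $k_n\le\hat k_n\le n^{2/9}$, for some deterministic $k_n\to\infty$. The final knots have gaps of order $1/\hat k_n$. By (B-4), $f\ge1/\log n$ on their range for large $n$.

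Let $v$ be a spline in the final space with $\int v^2f=1$. The total variations of $v^2$ and $v'+\phi v$ are $O(\hat k_n^2\log n)=o(\sqrt n)$, and the second function has mean zero. By the Kolmogorov bound, their empirical means are $1+o_P(1)$ and $o_P(1)$, uniformly in $v$. By (1), $\hat\phi$ is then within $o_P(1)$, in empirical norm, of the empirical projection of $\phi$.

The spline interpolant converges uniformly to $\phi$, since $\phi$ is Lipschitz and vanishes at infinity. Thus $n^{-1}\sum(\hat\phi-\phi)^2(e_i)\to_P0$ and $\hat I\to_PI$. The conditional variance of $D_n$ tends to zero, and (24) gives (3).

*The case of bounded $\hat k_n$.* Take $\nu$ as in the second part of Lemma 9. Such $\nu$ are dense in $\mathscr N$. On $\{\hat k_n\le C_\nu,\ \hat b\ge b/2\}$, the function $\hat\phi/\hat I$ has the form $x\mapsto\lambda x$ on a fixed interval $[0,x_0]$.

The ratio $\phi(x)/x$ is strictly monotone on $(0,x_0]$. So there are two fixed subintervals and a $c>0$ such that, whatever $\lambda$ is, $|\lambda x-\phi(x)/I|\ge c$ throughout one of them. With probability tending to one, each contains at least $c'n$ absolute errors.

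By the Littlewood–Offord inequality of Erdős (1945), a random signed sum with $N$ coefficients of absolute value at least $r$ falls in any interval of length $r$ with probability at most $CN^{-1/2}$. Take $r=cn^{-1/2}$. For every $\delta_n\to0$,
$$P_{\theta_n}\big(|D_n|\le\delta_n,\ \hat k_n\le C_\nu\big)\le C\delta_n+o(1)\to0.$$
By (24), $T_n-Z_n$ does not tend to zero in $P_\theta$-probability.

Suppose nevertheless that (3) holds. By (B-2), $\hat\theta_n$ is equivariant under a shift by $n^{-1/2}$. Hence $T_n\to_LN(1,I^{-1})$ under $P_{\theta+n^{-1/2}}$. Let $(T_\infty,Z)$ be a subsequential limit of $(T_n,Z_n)$ under $P_\theta$. The likelihood ratio converges jointly to $e^{IZ-I/2}$, so Le Cam's third lemma gives
$$E\big(e^{IZ-I/2}\mid T_\infty\big)=e^{IT_\infty-I/2}.$$
Both $T_\infty$ and $Z$ are $N(0,I^{-1})$. The two exponentials therefore have equal second moments, and so they are equal almost surely. Thus $T_n-Z_n\to_P0$, a contradiction. □
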